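# A short proof of convergence to Nash equilibrium under correlated beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim (2007) considers a discounted repeated game with finite action sets in which each player best-responds to a belief that may correlate her opponents' actions. His theorem states that if every player learns to predict on every possible path, whichever strategy she uses, then all limit points of the continuation strategies along a possible path are Nash equilibria. This paper gives a short direct proof, which applies the prediction requirement to one strategy only: uniform randomization.

**Keywords** Repeated game, Bayesian learning, Nash equilibrium, correlated beliefs, completely mixed strategy.

**JEL Classification** C72, D83

## 1 Introduction

A player in a Nash equilibrium responds optimally to her opponents' actual strategies, whereas a player who is still learning can only respond to her belief about them. The theory of Bayesian learning asks when repeated interaction makes this difference disappear. Kalai and Lehrer (1993) answer the question for players who believe that their opponents act independently. If the true distribution of play is absolutely continuous with respect to each belief, then play almost surely comes to resemble that of an approximate equilibrium. Later work on such results includes Sandroni (1998), Norman (2022) and Kang (2026). These papers assume accurate predictions about the path of play, and their conclusions concern that path.

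Kim (2007) shows that the independence of beliefs matters. A player who fears a correlated punishment may never experiment, and so never discover her mistake. He then restores convergence under a stronger assumption, which requires a player to learn on every path that could occur under any strategy of her own. His conclusion concerns the continuation strategies themselves: each of their limit points is an exact Nash equilibrium.

Kim's proof, the only one I know of, is by contradiction. It extracts a convergent subsequence of beliefs, applies the learning assumption to the actual strategy, builds an auxiliary strategy out of a profitable deviation and vanishing trembles, applies the assumption again, and combines three approximations.

This paper replaces these steps with a cancellation. The probability of a finite history is the player's own factor times her opponents' factor. If she randomizes uniformly, her own factor is a positive constant and can be divided out. Learning under this single strategy therefore makes her belief about the opponents' factor correct in the limit. Her payoff from any strategy depends on the opponents only through that factor, so the theorem follows by taking limits in the best-response inequality.

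The ingredients are familiar. The factorization underlies the sequence form of von Stengel (1996). Using uniformly random play to evaluate all other strategies is an idea from reinforcement learning; see Kearns, Mansour and Ng (1999). The limit argument is the usual continuity of discounted payoffs, as in Fudenberg and Levine (1983). The contribution here is to see that they suffice for Kim's theorem.

Section 2 sets out the model and the theorem. Section 3 motivates the choice of the uniform strategy with an example. Section 4 contains the proof, which does not depend on the example.

## 2 Kim's convergence result

Finitely many players repeat a finite stage game, observe all past actions, and discount by $\delta\in(0,1)$. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $S=\prod_i S_i$ | Action profiles, with $S_{-i}=\prod_{j\ne i}S_j$ |
| $x_i:S\to\mathbb R$ | Player $i$'s stage payoff |
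| $\overline H=\bigcup_{k\ge0}S^k$ | Finite histories |
| $H=S^\infty$, $\Sigma$ | Play paths and their product $\sigma$-field |
| $h(t)$ | The first $t$ periods of a path or history $h$ |
| $F_i$ | Player $i$'s strategies, that is, maps $\overline H\to\Delta(S_i)$ |
| $f=(f_1,\dots,f_n)$ | The actual strategy profile |
| $b^i:\overline H\to\Delta(S_{-i})$ | Player $i$'s belief |
| $\phi_{h(t)}$ | The continuation $y\mapsto\phi(h(t)y)$ of a strategy, profile or belief $\phi$ |

The values of a belief need not be product measures. Kim derives beliefs from priors over the opponents' strategies; we allow any map $\overline H\to\Delta(S_{-i})$, which includes his case. The profile $f_{-i}$ is regarded as such a map by taking the product of its components. Strategies converge when they converge at every history.

For a strategy $g\in F_i$, a belief $b$ of player $i$, and a history $y=(s^1,\dots,s^k)$, write

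$$
g[y]:=\prod_{l=1}^k g\big(y(l-1)\big)(s_i^l),\qquad
b[y]:=\prod_{l=1}^k b\big(y(l-1)\big)(s_{-i}^l).
$$

Identify $y$ with the set of paths that begin with it. The distribution of play $m(g,b)$ and player $i$'s payoff are then given by

$$
m(g,b)(y)=g[y]\,b[y], \tag{1}
$$

$$
u_i(g,b)=(1-\delta)\sum_{k\ge1}\delta^{k-1}\sum_{y=(s^1,\dots,s^k)} g[y]\,b[y]\,x_i(s^k). \tag{2}
$$

A best response to $b$ maximizes $u_i(\cdot,b)$ over $F_i$. A profile is a Nash equilibrium if each component is a best response to the others. We write $h\in\operatorname{supp}m$ if $m(h(t))>0$ for all $t$.

Kim's assumption on player $i$, and his result, are the following.

**Assumption 1.** *For every $g\in F_i$:*

*(i) $\operatorname{supp}m(g,f_{-i})\subset\operatorname{supp}m(g,b^i)$;*

*(ii) for every $\epsilon>0$ there is a $T$ such that*

$$
\big|m(g_{h(t)},f_{-ih(t)})(A)-m(g_{h(t)},b^i_{h(t)})(A)\big|<\epsilon
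$$

*whenever $t>T$, $A\in\Sigma$ and $h\in\operatorname{supp}m(g,f_{-i})$.*

**THEOREM 1.** (Kim, 2007, Theorem 3) *Suppose that, for each player $i$, Assumption 1 holds and $f_i$ is a best response to $b^i$. If $h\in\operatorname{supp}m(f)$, then every limit point of the sequence $f_{h(t)}$ is a Nash equilibrium.*

## 3 Choice of the strategy: An example

The proof will apply part (ii) to just one strategy. The following smaller variant of Kim's example shows that this cannot be the strategy actually played. Kim's game is itself adapted from Fudenberg and Levine (1993).

Three players each choose $L$ or $R$. Player 3 receives $0$ if all three actions coincide and $1$ otherwise. Players 1 and 2 always receive $0$ and hold correct beliefs. Take $\delta>2/3$, and choose $K$ with $\delta(1-\delta^K)\ge2/3$. Each word $w\in\{L,R\}^K$ defines a pair of strategies for players 1 and 2:

(i) As long as player 3 has chosen only $L$, player 1 chooses $L$, and player 2 chooses $L$ with probability $1/3$.

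(ii) In the $k$-th period after player 3's first $R$, both choose $w_k$ if $k\le K$, and $L$ if $k>K$.

One of these pairs is actually played. Player 3's prior is uniform over all of them, so it gives the truth positive probability. In each of the $K$ periods after her first $R$, she expects $(L,L)$ and $(R,R)$ with equal probability. At all other times her forecast is correct.

Choosing $L$ forever gives her $2/3$ per period. Choosing $R$ for the first time gives her a subjective continuation payoff of at most

$$
(1-\delta)+\tfrac12\delta(1-\delta^K)+\delta^{K+1}=1-\tfrac12\delta(1-\delta^K)\le\tfrac23 .
$$

So the strategy $f_3$ that always chooses $L$ is a best response, and then $f_{h(t)}=f$ for all $h\in\operatorname{supp}m(f)$ and all $t$. However, if her opponents independently choose $L$ with probabilities $p$ and $q$, one of $pq$ and $(1-p)(1-q)$ is at most $1/4$. Every Nash equilibrium therefore gives her at least $3/4$, and convergence fails on every path in the support.

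Under $f_3$, her predictions along these paths are exactly right. Under uniform randomization, her error shows up after every $h(t)$. Consider the event that she chooses $R$ next and both opponents choose $w_1$ in the period after. It has true probability $1/2$ and subjective probability $1/4$.

## 4 A short proof

PROOF OF THEOREM 1: Fix $h\in\operatorname{supp}m(f)$ and a player $i$, and write $b=b^i$. Suppose that $f_{h(t)}\to\bar f$ along a subsequence. All limits below are taken along this subsequence.

Let $r\in F_i$ choose uniformly from $S_i$ after every history. Then $r_{h(t)}=r$, and $r[y]>0$ for every $y$. Since $h\in\operatorname{supp}m(f)$, (1) shows that $h\in\operatorname{supp}m(r,f_{-i})$. Part (ii) of Assumption 1, applied to $r$ and the event $y$, thus gives $r[y]\,\big(b_{h(t)}[y]-f_{-ih(t)}[y]\big)\to0$. Cancelling $r[y]$, we obtain

$$
b_{h(t)}[y]\to\bar f_{-i}[y]\qquad\text{for every }y\in\overline H. \tag{3}
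$$

Now take any $g\in F_i$. Replacing the continuation of $f_i$ after $h(t)$ by $g$ changes player $i$'s payoff against $b$ by

$$
\delta^t\,m(f_i,b)(h(t))\,\big(u_i(g,b_{h(t)})-u_i(f_{ih(t)},b_{h(t)})\big).
$$

This cannot be positive, because $f_i$ is a best response. Since $m(f_i,b)(h(t))>0$ by part (i),

$$
u_i(f_{ih(t)},b_{h(t)})\ \ge\ u_i(g,b_{h(t)}). \tag{4}
$$

Expand both sides of (4) by (2). Each inner sum is finite and has absolute value at most $\max_s|x_i(s)|$, so we may pass to the limit term by term. By (3) and $f_{ih(t)}\to\bar f_i$, the result is

$$
u_i(\bar f_i,\bar f_{-i})\ \ge\ u_i(g,\bar f_{-i}).
$$

As $i$ and $g$ were arbitrary, $\bar f$ is a Nash equilibrium. ∎

Note that the deviation $g$ never enters Assumption 1. This is why no auxiliary strategy is needed to imitate it. That construction is the delicate step in Kim's argument. As printed, the continuations of his auxiliary strategy approach the *continuations* of the deviation, while the argument needs them to approach the deviation itself. The proof above avoids the issue.

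## 5 Concluding remark

The proof uses only a small part of Assumption 1. Part (i) is needed only for the actual strategy $f_i$. Part (ii) is needed only for the uniform strategy, along the given path $h$, and for one finite history $y$ at a time. Theorem 1 therefore remains true if (ii) is restricted to the uniform strategy and to finite-horizon events, with $T$ allowed to depend on both the path and the event. This is still a condition on the learning process. Kim's question of which priors produce such learning is not addressed here.
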